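# The critical gain of global observers for the SIR model with quarantine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two SIQR models of Hamelin, Iggidr, Rapaport, Sallet and Souza, observed without noise through the flow into quarantine and the size of the quarantine. The initial state is unknown, subject to a condition that holds when the quarantine starts empty. The parameters and the final decay rate $\kappa$ of the epidemic lie in a known compact set. We study time-invariant Lipschitz observers, with bounded state and continuous read-out, that recover the parameters from every initialization. The infimum of their gains is the largest value, over that set, of $3\kappa$ for the simplified model, and of the median of $2\kappa$, $\kappa+\rho$ and $3\kappa$ for the complete model, where $\rho$ is the recovery rate. Whatever its gain, no such observer has a vector field with a Hölder continuous derivative.

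## 1. Introduction

An observer corrects its initial error by means of the measurements. In an outbreak without demography, the measurements tend to zero exponentially fast, and it is not clear that the correction can ever be completed (see [4] for a survey of observers in epidemiology). Hamelin et al. [5] proved that two SIR models with quarantine are identifiable and observable. They noted that all trajectories end at states where both properties fail. They therefore designed an observer only for the first stage of the epidemic, when almost everybody is susceptible.

The closest work we know on this difficulty is by Rapaport and Dochain, who built asymptotic observers for a batch reactor that converges to unobservable states [9] and for systems that are not asymptotically identifiable [10]. Estimators for transient excitation, such as [11], store information in auxiliary variables that start at prescribed values. It is also known that nonsmooth observers can succeed where smooth ones fail [12]. We know of no earlier determination of the gain needed to converge from an arbitrary initialization when the outputs die out.

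Here we compute this gain for both models. The lower bound comes from distinct epidemics whose outputs merge much faster than they decay. An observer that uses no approximation of the model shows that the bound is sharp. We also prove that such an observer cannot be smooth, even if it may use the logarithms of the outputs in the way that [5] does.

## 2. The models

The population size is known and normalized to $1$. The two models of [5] are

$$
\dot S=-\frac{\beta SI}{1-\omega Q},\qquad
\dot I=\frac{\beta SI}{1-\omega Q}-(\alpha+\rho)I,\qquad
\dot Q=\alpha I-\rho Q, \tag{1}
$$

with $\omega=1$ for the complete model and $\omega=0$ for the simplified one. The value of $\omega$ is fixed and known. The unknown parameter is $\theta=(\alpha,\beta,\rho)\in(0,\infty)^3$, and the output is $y=(y_1,y_2)=(\alpha I,Q)$.

An *epidemic* is a solution on $[0,\infty)$ in the positively invariant set $\{S>0,\ I>0,\ Q\ge0,\ S+I+Q\le1\}$ that satisfies the following two assumptions.

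**Assumption 1.** $\mathcal R_0=\beta/(\alpha+\rho)>1$.

**Assumption 2.** The derivative of $Q/I$ is nonnegative at some time.

The first is made in [5]. The second follows from the condition $Q(0)=0$ imposed there. Put

$$
\gamma=\alpha+\rho,\quad c=\frac\beta\alpha>1,\quad s=\frac{\beta S}{1-\omega Q},\quad v=s-\gamma=\frac{\dot y_1}{y_1},
$$

$$
M=cy_1-\omega\dot Q=(c-\omega)y_1+\omega\rho Q,\qquad
W=\dot Q-vQ=y_1-(\rho+v)Q .
$$

Differentiation gives

$$
(1-\omega Q)\dot v=-sM<0,\qquad \rho W=v\dot Q-\ddot Q,\qquad \dot W=-\rho W+|\dot v|Q. \tag{2}
$$

Assumption 2 says that $W\ge0$ at some time, and then $W>0$ at all later times. In particular, an epidemic restarted at a later date is still an epidemic.

We say that a function $F$ has *rate* $\mu$ if it is eventually positive and $t^{-1}\log F(t)\to-\mu$.

**Lemma 1.** *Every epidemic tends to a point $(S_\infty,0,0)$, and $\kappa:=\gamma-\beta S_\infty$ lies in $(0,\gamma)$. The rates are as follows:*

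- *$y_1$ has rate $\kappa$, and $Q$ has rate $\min(\rho,\kappa)$;*
- *$M$, $|\dot v|$ and $v+\kappa$ have rate $\kappa$ if $\omega=0$, and $\min(\rho,\kappa)$ if $\omega=1$;*
- *$W$ has rate $\min(\rho,2\kappa)$.*

*Every point of $\Pi=\{(\theta,\kappa):\beta>\gamma>\kappa>0\}$ is realized by an epidemic.*

*Proof.* Both $S$ and $S+I$ decrease, and $\dot S+\dot I=-\gamma I$. Hence $I$ is integrable and tends to $0$. It follows that $Q\to0$ and $S_\infty>0$. By (2), $v$ decreases strictly to $-\kappa$. If $\kappa\le0$, then $I$ would increase forever, so $\kappa>0$. Thus $y_1$ has rate $\kappa$.

Let $F_0>0$ have rate $\mu>0$. Then $\int_t^\infty F_0$ has rate $\mu$. By variation of constants, a solution of $\dot F=-\rho F+F_0$ that is nonnegative at some time has rate $\min(\rho,\mu)$. Together with (1) and (2), these two facts give the rates of $Q$, $M$, $|\dot v|$, $v+\kappa$ and $W$, in that order.

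Given $(\theta,\kappa)\in\Pi$, let $S_\infty=(\gamma-\kappa)/\beta\in(0,1)$. The Jacobian of (1) at $(S_\infty,0,0)$ has eigenvalues $0,-\kappa,-\rho$, and its kernel is the $S$-axis. The stable manifold is therefore locally a graph over the $(I,Q)$-plane. Start on it with $Q=0$ and $I>0$ small. ∎

## 3. The estimation problem

Fix a nonempty compact set $\mathcal K\subset\Pi$ that is the closure of its interior. Let $\mathcal E$ be the class of epidemics with $(\theta,\kappa)\in\mathcal K$. We consider systems

$$
\dot z=f(z,y),\qquad \hat\theta=g(z,y), \tag{3}
$$

whose state space $Z$ is a finite product of lines and circles. The map $f$ is locally Lipschitz and $g$ is continuous on $Z\times\mathbb R^2$. Angles are lifted to the real line when we take differences.

**Definition 1.** System (3) is a *global observer* if, for every epidemic in $\mathcal E$ and every $z(0)\in Z$, the solution is bounded on $[0,\infty)$ and $\hat\theta(t)\to\theta$. System (3) has *gain* $L$ if there is a constant $C$ such that, for all arguments,

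$$
|f(z,y)-f(z',y')|\le L|z-z'|+C|y-y'|.
$$

For a linear system, the infimum of the gain over linear changes of coordinates is the modulus of the fastest pole. Define

$$
\Lambda=\begin{cases}
2\kappa&\text{if }\omega=1\text{ and }\rho\le\kappa,\\
\kappa+\rho&\text{if }\omega=1\text{ and }\kappa\le\rho\le2\kappa,\\
3\kappa&\text{if }\omega=0\text{ or }\rho\ge2\kappa,
\end{cases}
\qquad\qquad \Lambda^*=\max_{\mathcal K}\Lambda .
$$

**Theorem.**

1. *No global observer has gain $L<\Lambda^*$.*
2. *For every $L>\Lambda^*$ there is a global observer with gain $L$ whose error decays exponentially. Any prescribed decay rate can be obtained if $L$ is large enough.*
3. *No global observer has a map $f$ of class $C^1$ with a locally Hölder derivative.*

The three parts follow from Propositions 2, 4 and 3, respectively. In the sequel, a prime refers to a second epidemic or state, and $\Delta F=F'-F$.

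## 4. Analysis of the gain

We need a form of the classical Lyapunov–Perron method (see [3]). Call $\dot\xi=A(t)\xi$ *regular* if it has a basis of solutions $\xi_i(t)$, with dual basis $\xi_i^*(t)$, such that

$$
|\xi_i(t)|\le e^{l_it+o(t)},\qquad|\xi_i^*(t)|\le e^{-l_it+o(t)}
$$

for some real numbers $l_i$. Systems with constant coefficients are regular.

**Lemma 2.** *Let $\dot\xi=A(t)\xi$ be regular, and let $\mu,\eta>0$. Suppose that, for large $t$ and small $\xi$, the map $\mathcal N$ is continuous and*

$$
|\mathcal N(t,\xi)|\le C\left(e^{-\mu t}+e^{-\eta t}|\xi|+|\xi|^{1+\eta}\right).
$$

*For each $\nu\in(0,\mu)$, the equation $\dot\xi=A(t)\xi+\mathcal N(t,\xi)$ has a solution with $|\xi(t)|\le e^{-\nu t}$ on some interval $[T,\infty)$.*

*Proof.* Let $\nu_1=\min(\mu,\nu+\eta,(1+\eta)\nu)>\nu$. Choose $\delta\in(0,(\nu_1-\nu)/2)$ different from all the numbers $l_i+\nu_1$. Put $t_i=\infty$ if $l_i+\nu_1>\delta$, and $t_i=T$ otherwise. On the convex set of continuous functions with $|\xi(t)|\le e^{-\nu t}$ for $t\ge T$, define

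$$
(\mathcal F\xi)(t)=\sum_i\xi_i(t)\int_{t_i}^t\xi_i^*(\tau)\,\mathcal N(\tau,\xi(\tau))\,d\tau .
$$

The $i$-th integral is $O(e^{(\delta-l_i-\nu_1)t})$. Hence $|\mathcal F\xi(t)|\le Ce^{(2\delta-\nu_1)t}$ with $C$ independent of $T$, and $\mathcal F$ preserves the set when $T$ is large. For locally uniform convergence, $\mathcal F$ is continuous by dominated convergence, and its range is relatively compact by Ascoli's theorem. The Schauder–Tychonoff theorem gives a fixed point, which solves the equation. ∎

For fixed $\rho$ and $\kappa$, consider the function

$$
G(\gamma,c)=\begin{cases}
c(\gamma-\kappa)/\kappa&\text{if }\omega=0,\\
c(\gamma-\kappa)/\kappa+\gamma/(\rho-\kappa)&\text{if }\omega=1,\ \rho>\kappa,\\
\gamma&\text{if }\omega=1,\ \rho\le\kappa .
\end{cases}
$$

Its level sets in $\{\gamma>\kappa\}$ are smooth curves.

**Proposition 1.** *Consider an epidemic with data $(\theta,\kappa)$ and output $y$. Let $(\theta',\kappa)\in\Pi$ satisfy $\rho'=\rho$ and $G(\gamma',c')=G(\gamma,c)$. For each $\nu<\Lambda$, there are $T\ge0$ and an epidemic with data $(\theta',\kappa)$ whose output satisfies*

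$$
y'(t)-y(T+t)=O(e^{-\nu t}).
$$

*Proof.* We may assume $\nu>\Lambda-\kappa$. Note that $\Lambda-\kappa$ is at least as large as the rates of $y_1$, $Q$ and $W$.

Let $Y(t)=\int_t^\infty y_1$. Integrating $\dot S+\dot I=-\gamma I$ gives $\beta S=\gamma-\kappa-cy_1+c\gamma Y$. Define a curve $\tilde x=(\tilde S,\tilde I,\tilde Q)$ by

$$
\beta'\tilde S=\gamma'-\kappa-c'y_1+c'\gamma'Y,\qquad\tilde I=y_1/\alpha',\qquad\tilde Q=Q .
$$

For the parameter $\theta'$, this curve has output $y$ and satisfies the equations for $S+I$ and $Q$ exactly. Moreover,

$$
\frac{\beta'\tilde S}{1-\omega Q}-\gamma'=v+\frac{\Gamma}{1-\omega Q},\qquad
\Gamma:=\omega Q\,\Delta\gamma-y_1\Delta c+Y\Delta(c\gamma). \tag{4}
$$

It thus satisfies the equation for $I$ up to an error $O(y_1|\Gamma|)$. We claim that

$$
|\Gamma(t)|\le e^{-(\Lambda-\kappa)t+o(t)} . \tag{5}
$$

If $\omega=1$ and $\rho\le\kappa$, then $\Delta\gamma=0$ and (5) is immediate. In the other cases $v+\kappa$ has rate $\kappa$, so

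$$
\kappa Y-y_1=\int_t^\infty(v+\kappa)y_1
$$

has rate $2\kappa$. If $\omega=0$, the relation $\Delta G=0$ gives $\Gamma=(\kappa Y-y_1)\Delta c$, and (5) follows. If $\omega=1$ and $\rho>\kappa$, it gives

$$
\Gamma=\frac{\Delta(c\gamma)}{\kappa}(\kappa Y-y_1)+\frac{\Delta\gamma}{\rho-\kappa}\big((\rho-\kappa)Q-y_1\big).
$$

Here $y_1-(\rho-\kappa)Q=W+(v+\kappa)Q$ has rate $\min(\rho,2\kappa)=\Lambda-\kappa$. This proves (5).

So $\tilde x$ solves (1) for $\theta'$ up to an error at most $e^{-\Lambda t+o(t)}$. It tends exponentially to the equilibrium $((\gamma'-\kappa)/\beta',0,0)$. Apply Lemma 2 to $\xi=x'-\tilde x$, with $A$ the Jacobian at this equilibrium. We obtain an exact solution $x'=\tilde x+O(e^{-\nu t})$.

By the choice of $\nu$, we have $y_1'\sim y_1$ and $Q'\sim Q$. For large $t$, therefore, the components of $x'$ are positive and their sum is less than $1$. By (4), $v'-v=O(|\Gamma|+e^{-\nu t})$, whence

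$$
W'-W=O(|\Gamma|Q+e^{-\nu t})=o(W).
$$

So $W'>0$ eventually, and $x'$ restarted at a large time $T$ is an epidemic. ∎

The next proof is an asymptotic equivalence argument in the manner of Yakubovich [13].

**Proposition 2.** *Let (3) have gain $L<\Lambda^*$. There is an epidemic in $\mathcal E$ for which the set of initial states $z(0)$ giving a bounded solution with $\hat\theta\to\theta$ contains no open dense subset of $Z$.*

*Proof.* Choose an interior point $(\theta,\kappa)$ of $\mathcal K$ and a number $\nu$ with $L<\nu<\Lambda$. Lemma 1 and Proposition 1 give two epidemics in $\mathcal E$ with $\theta'\ne\theta$ and $y'-y=O(e^{-\nu t})$.

Let $z$ be a solution of (3) driven by $y$. The map

$$
\xi\longmapsto-\int_t^\infty\big(f(z+\xi,y')-f(z,y)\big)\,d\tau
$$

is a contraction of ratio $L/\nu$ for the norm $\sup_{t\ge0}e^{\nu t}|\xi(t)|$. Hence exactly one solution $z'$ driven by $y'$ satisfies $z'-z=O(e^{-\nu t})$, and the constant in this bound does not depend on $z$.

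Exchanging the two epidemics shows that $z(0)\mapsto z'(0)$ is a bijection. This map and its inverse are locally bounded. Their graphs are closed, by the uniform bound and uniqueness. So the map is a homeomorphism.

If (3) succeeded on an open dense set for each of the two epidemics, it would succeed on both members of some pair $z,z'$. But $(z,y)$ is bounded and $(z',y')-(z,y)\to0$. By continuity of $g$, the two estimates have the same limit, contradicting $\theta\ne\theta'$. ∎

## 5. Analysis of the regularity

The observer of [5] is not of the form (3), because it contains $\log y_1$, $\log y_2$ and $y_1/y_2$. However, replace its variables $\hat z_i$ by $\hat z_i-\log y_i$. It then becomes a polynomial system, with continuous read-out, driven by

$$
u=\Big(y_1,\ y_2,\ \frac{\dot y_1}{y_1},\ \frac{y_1-\dot y_2}{y_2}\Big)=(y_1,y_2,v,\rho). \tag{6}
$$

The next result covers this richer input as well.

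**Proposition 3.** *Consider two epidemics with parameters $\theta\neq\theta'$. Take $u=y$ or, if the epidemics share $\rho$ and $\kappa$, take $u$ as in (6). Let $\dot z=f(z,u)$, $\hat\theta=g(z,u)$, where $g$ is continuous and $f$ is $C^1$ with a locally Hölder derivative. Suppose that, for the first epidemic, one bounded solution satisfies $\hat\theta\to\theta$. Then, for the second epidemic, some bounded solution on an interval $[T,\infty)$ also satisfies $\hat\theta\to\theta$, the wrong value.*

*Proof.* By Lemma 1, both inputs tend exponentially to the same limit $u_\infty$. Let $f_0=f(\cdot,u_\infty)$, and let $\Omega$ be the limit set of the given solution. It is nonempty, compact, and invariant under the flow of $f_0$, by Markus' theorem on asymptotically autonomous systems [6]. By continuity, $g(\cdot,u_\infty)=\theta$ on $\Omega$.

A continuous flow on a compact metric space has an invariant probability measure. By Oseledets' theorem [8], for almost every orbit $z_*(t)$ in $\Omega$, the equation $\dot\xi=Df_0(z_*(t))\xi$ has a basis of solutions with

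$$
t^{-1}\log|\xi_i(t)|\to l_i,\qquad t^{-1}\log|\det(\xi_1(t),\xi_2(t),\dots)|\to\sum_il_i .
$$

Fix such an orbit. Cramer's rule and Hadamard's inequality give $|\xi_i^*|\le\prod_{j\ne i}|\xi_j|/|\det(\xi_1,\xi_2,\dots)|$, so the equation is regular. The remainder

$$
\mathcal N(t,\xi)=f(z_*+\xi,u')-f_0(z_*)-Df_0(z_*)\xi
$$

is $O(|u'-u_\infty|+|\xi|^{1+\eta})$ for some $\eta>0$. Lemma 2 gives a solution $z'$ driven by $u'$ with $z'-z_*\to0$. Therefore $g(z',u')\to\theta$. ∎

The class $\mathcal E$ contains such pairs and is stable under restarting at time $T$. This proves part 3 of the Theorem, for either input.

## 6. Parameter estimation

**Proposition 4.** *For every $L>\Lambda^*$ there is a global observer with gain $L$ and a number $\zeta_0>0$ such that $\hat\theta-\theta=O(e^{-\zeta_0t})$ for every epidemic in $\mathcal E$ and every $z(0)$. The number $\zeta_0$ can be made arbitrarily large by increasing $L$.*

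The constant in the error bound depends on the epidemic and on $z(0)$. The observer first computes derivatives of $y$. It deduces from them the pair $(d,d\theta)$ for a vanishing weight $d$, and then divides. Reduction to scalar equations of this kind is familiar from [2]. The sharp gain comes from the choice

$$
d=y_1^3+\omega\,\frac{y_1^2W}{y_1+Q}.
$$

By Lemma 1, $d$ has rate exactly $\Lambda$ along every epidemic.

Let $J=(y,\dot y,\ddot y,y^{(3)})$, viewed as a function of the state and the parameter. Let $\mathcal X$ be the set of points $(S,I,Q,\theta)$ with $\theta$ in the projection of $\mathcal K$ and

$$
S,I>0,\quad S+I+Q\le1,\quad y_1^2\le Q\le\tfrac12,\quad W\ge0,\quad s\ge\min_{\mathcal K}(\gamma-\kappa).
$$

Every epidemic in $\mathcal E$ lies in $\mathcal X$ for large $t$. The next lemma is a quantitative form of the identifiability proved in [5]. It starts, as the proof there does, from the first identity in (2).

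**Lemma 3.** *There is a bounded Lipschitz map $\Psi:\mathbb R^8\to\mathbb R^4$ with $\Psi(J)=(d,d\theta)$ on $\mathcal X$.*

*Proof.* All constants are uniform on $\mathcal X$. On this set, $J$ and the ratios $y_1^{(i)}/y_1$, $i\le3$, are bounded. Also $s$ is bounded above and away from zero, and

$$
y_1/C\le M\le C(y_1+Q),\qquad\omega W\le CM,\qquad d\le Cy_1^2\le CQ .
$$

Take two points of $\mathcal X$, and put $\delta=|\Delta J|$ and $\eta=\delta/y_1$. The identity

$$
y_1\,\Delta\big(y_1^{(i)}/y_1\big)=\Delta y_1^{(i)}-\big(y_1^{(i)}/y_1\big)'\,\Delta y_1
$$

shows that every polynomial in $J$ and these ratios has increment $O(\eta)$. By (2), this applies to $v$, $\dot v$, $\ddot v$, $\rho W$, and to

$$
H:=sM=-(1-\omega Q)\dot v,\qquad \dot H-vH=\dot vM+\omega s\rho W .
$$

Taking increments in the last two quantities yields

$$
M\,\Delta s+s'\Delta M=O(\eta),\qquad \omega\rho W\,\Delta s-|\dot v|\,\Delta M=O(\eta).
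$$

Since $W\ge0$, no cancellation occurs in the determinant of this linear system. Its absolute value is

$$
E=M|\dot v|+\omega s'\rho W\ge(M^2+\omega W)/C .
$$

Cramer's rule gives $\Delta s=O(\eta/E)$ and $\Delta M=O(\eta M/E)$. Now

$$
\Delta\gamma=\Delta s-\Delta v,\qquad y_1\Delta c=\Delta M-c'\Delta y_1+\omega\Delta\dot Q .
$$

As $E$ and $y_1/M$ are bounded, we obtain

$$
|\Delta\gamma|+|\Delta c|\le\frac{C\delta M}{y_1^2E}\le\frac{C\delta}{y_1^2(M+\omega W/M)}\le\frac{C\delta}{d}.
$$

From $\rho Q=y_1-\dot Q$ we get $|\Delta\rho|\le C\delta/Q\le C\delta/d$. Since $\alpha=\gamma-\rho$ and $\beta=c\alpha$, it follows that

$$
d\,|\Delta\theta|\le C|\Delta J| .
$$

Finally, $d=y_1^3+\omega(y_1^2\dot Q-y_1Q\dot y_1)/(y_1+Q)$ is a Lipschitz function of $J$ on bounded subsets of $\{y_1>0,\ Q>0\}$. So $(d,d\theta)$ is a well-defined, bounded, Lipschitz function of $J$ on $J(\mathcal X)$. By McShane's theorem [7], a real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space. Extend each component and truncate it. ∎

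To compute $J$ we use linear filters followed by an extension of the inverse map, as in Kazantzis–Kravaris/Luenberger observers [1]. With $w_0=y$ and $w_i\in\mathbb R^2$, let

$$
\dot w_i=-\lambda w_i+w_{i-1},\qquad i=1,\dots,2n. \tag{7}
$$

**Lemma 4.** *Let $0<\nu<\lambda$. There are an integer $n$ and a Lipschitz map $\mathcal J$ such that $\mathcal J(w(t))=J(t)+O(e^{-\nu t})$ for every epidemic in $\mathcal E$ and every solution $w=(w_1,\dots,w_{2n})$ of (7).*

*Proof.* We treat each component of the output separately and call it $y$. Write $\partial=d/dt$. Let $\mathcal P_n$ be the set of real functions annihilated by some operator $\prod_{i=1}^n(\partial+\nu_i)$ with all $\nu_i\in[0,\nu]$.

*Step 1: approximation of $y$.* Choose an integer $\ell$ with $\ell\min(\rho,\kappa)>\nu$ on $\mathcal K$. Differentiation along (1) acts on Taylor series at $(S_\infty,0,0)$ modulo terms of order $\ell$. This space has dimension $n=\binom{\ell+2}{3}$. The eigenvalues of the action are sums of the numbers $0,-\kappa,-\rho$, so its characteristic polynomial $\pi$ has real nonpositive roots.

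By the Cayley–Hamilton theorem, $\pi(\partial)y$ is a function of the state that vanishes to order $\ell$ at the equilibrium. The same holds for its time derivatives. By Lemma 1, it thus belongs to the space $V$ of smooth functions whose derivatives of all orders $\ge0$ are $O(e^{-\bar\nu t})$, for some $\bar\nu>\nu$. We choose $\bar\nu$ with $\pi(-\bar\nu)\ne0$.

For $\mu\ne\bar\nu$, the operator $\partial+\mu$ maps $V$ onto itself: integrate from $0$ if $\mu>\bar\nu$, and from $\infty$ otherwise. Hence $y$ is the sum of an element of $V$ and a solution of $\pi(\partial)p=0$. Discard from the latter the terms $t^je^{-\mu t}$ with $\mu>\nu$. This leaves $p\in\mathcal P_n$ such that $y-p$ and its derivatives are $O(e^{-\nu t})$.

*Step 2: inversion of the filter.* The operator $\partial+\lambda$ is invertible on the vector space $\bigcup_m\mathcal P_m$ and preserves the kernel of each operator above. Define

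$$
\mathcal Tp=\big(((\partial+\lambda)^{-i}p)(0)\big)_{1\le i\le2n}.
$$

If $p\in\mathcal P_{2n}$, then $(\partial+\lambda)^{-2n}p$ solves a monic linear equation of order $2n$ with uniformly bounded coefficients. Its initial data are a fixed linear function of $\mathcal Tp$. Therefore $|p^{(i)}(0)|\le C|\mathcal Tp|$ for $i\le3$, uniformly on $\mathcal P_{2n}$.

Differences of elements of $\mathcal P_n$ lie in $\mathcal P_{2n}$. So $\mathcal Tp\mapsto(p^{(i)}(0))_{0\le i\le3}$ is well defined and Lipschitz on $\mathcal T\mathcal P_n$. Let $\mathcal J$ be a Lipschitz extension.

For $p$ as in Step 1, the difference $w(t)-\mathcal T(p(t+\cdot))$ solves (7) with input $y-p$. It is $O(e^{-\nu t})$ because $\nu<\lambda$, and the lemma follows. ∎

It remains to divide two vanishing signals with a Lipschitz vector field. We do this by erasing and amplifying in turn, over intervals of geometrically increasing length. The same logarithmic time scale occurs in Perron's example of a nonregular linear system (see [3]).

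Let $\sigma$ be smooth and odd, with $0\le d\sigma/dx\le1$, equal to $x$ on $[-\frac12,\frac12]$ and to $1$ on $[2,\infty)$. Put $h(a)=\sigma(a)/a$, with $h(0)=1$. Let $\chi:\mathbb R/\mathbb Z\to[0,1]$ be smooth, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac12,\frac56]$. Consider

$$
\begin{aligned}
\dot a&=-\lambda a+2\lambda\chi(\phi)\,\sigma(a)+D,\\
\dot b&=-\lambda b+2\lambda\chi(\phi)\,\sigma(h(a)b)+P,\\
\dot\vartheta&=\lambda\big(\sigma(h(a)b)-\sigma(a)\sigma(\vartheta)\big).
\end{aligned} \tag{8}
$$

**Lemma 5.** *Let $0<\mu<\lambda$, $\zeta>0$ and $|\vartheta_*|\le\frac14$. Let $D$ and $P$ be bounded continuous functions such that, for large $t$,*

$$
D\ge e^{-\mu t},\qquad P/D=\vartheta_*+O(e^{-\zeta t}).
$$

*Choose $q\ge2$ with $m:=\lambda(q-1)-\mu q>0$, and put $k=4\log q$ and $m_1=\min(m,\zeta)$. If $t\dot\phi(t)\to1/k$, then every solution of (8) is bounded and*

$$
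\vartheta(t)-\vartheta_*=O(e^{-m_1t/q^{12}}).
$$

*Proof.* The variables $a$ and $b$ are bounded because $\sigma$, $D$ and $P$ are. For a lift of $\phi$, we have $\phi(q\tau)-\phi(\tau)\to\frac14$ and $\phi(t/q)-\phi(t/q^6)\to\frac54$. So, for large $t$, the interval $[t/q^6,t]$ contains an interval of the form $[\tau,q\tau]$ on which $\chi=0$, and another on which $\chi=1$.

*Erasing.* Suppose that $\chi=0$ on $[\tau,q\tau]$, with $\tau$ large. Then

$$
A:=\int_\tau^{q\tau}e^{-\lambda(q\tau-t)}D(t)\,dt\ge e^{-\lambda}e^{-\mu q\tau}.
$$

The values at time $\tau$ contribute $O(e^{-\lambda(q-1)\tau})=O(Ae^{-m\tau})$ at time $q\tau$. Hence

$$
a(q\tau)=A\big(1+O(e^{-m\tau})\big),\qquad b(q\tau)=A\big(\vartheta_*+O(e^{-m_1\tau})\big).
$$

Afterwards $a$ stays positive, since $D>0$. As long as $|b/a|\le\frac12$, we have $\sigma(h(a)b)=h(a)b$, and therefore

$$
\frac d{dt}\Big(\frac ba\Big)=\frac Da\Big(\frac PD-\frac ba\Big),
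$$

whatever the value of $\chi$. So the bound $b/a-\vartheta_*=O(e^{-m_1\tau})$ persists for all $t\ge q\tau$. Choosing $\tau\ge t/q^6$, we conclude that

$$
b(t)/a(t)-\vartheta_*=O(e^{-m_1t/q^6}). \tag{9}
$$

*Amplifying.* For large $t$ we have $\dot a\ge-\lambda a+D$ and $a(t-1)>0$, so $a(t)\ge e^{-\lambda}e^{-\mu t}$. Suppose that $\chi=1$ on $[\tau,q\tau]$, with $\tau$ large. On this interval $\dot a\ge\lambda a$ whenever $a\le\frac12$. Thus $a\ge\frac12$ from time $\tau+\mu\tau/\lambda+O(1)$ until $q\tau$, and

$$
\lambda\int_\tau^{q\tau}\sigma(a)\,dt\ge\tfrac12\big(\lambda(q-1)-\mu\big)\tau-O(1)\ge\tfrac12m\tau . \tag{10}
$$

*Convergence.* For large $t$, we have $\dot\vartheta=\lambda\sigma(a)(b/a-\sigma(\vartheta))$ and $|b/a|\le\frac13$. The integral of $\sigma(a)$ diverges by (10), so $\vartheta$ enters $[-\frac12,\frac12]$ and stays there. The equation is then linear. Integrating it on $[t/q^6,t]$ and using (9) and (10) gives

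$$
|\vartheta(t)-\vartheta_*|\le e^{-mt/(2q^6)}+O(e^{-m_1t/q^{12}}).\qquad∎
$$

*Proof of Proposition 4.* Choose $\Lambda^*<\mu<\nu<\lambda<L$, and choose $B$ so that the components of $\theta/B$ are at most $\frac14$ on $\mathcal K$. Run the filter (7) and define

$$
(D,BP_1,BP_2,BP_3)=\Psi(\mathcal J(w)).
$$

By Lemmas 3 and 4, $D=d+O(e^{-\nu t})$ and $BP_i=d\theta_i+O(e^{-\nu t})$. As $d$ has rate $\Lambda<\mu$, each pair $(D,P_i)$ satisfies the hypotheses of Lemma 5, with $\vartheta_*=\theta_i/B$ and $\zeta=\nu-\mu$. Run (8) for each pair, and put $\hat\theta_i=B\vartheta_i$.

The phase $\phi\in\mathbb R/\mathbb Z$ is generated by

$$
\dot\phi=r,\qquad \dot r=\psi(r)+y_1,\qquad
\psi(r)=\begin{cases}-\lambda r&\text{if }r\le0,\\ -kr^2/(1+kr/\lambda)&\text{if }r\ge0.\end{cases} \tag{11}
$$

If $r$ remained nonpositive, then $e^{\lambda t}r(t)=r(0)+\int_0^te^{\lambda\tau}y_1\,d\tau$ would tend to $+\infty$, because $\lambda>\kappa$. So $r$ becomes positive, and it stays positive since $y_1>0$. From then on, $r+\int_t^\infty y_1$ is positive and has derivative $\psi(r)<0$, which forces $r\to0$. Also $\dot r\ge-kr^2$, so $1/r=O(t)$. Consequently

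$$
\frac d{dt}\Big(\frac1r\Big)=\frac k{1+kr/\lambda}-\frac{y_1}{r^2}\longrightarrow k,
$$

and $t\dot\phi\to1/k$. By Lemma 5, the system (7), (8), (11) is a global observer, with $\zeta_0=m_1/q^{12}$.

To compute its gain, list the scalar variables in the order $w,r,\phi,a,b,\vartheta$. Each right-hand side depends only on $y$, on its own variable and on earlier ones. It is $\lambda$-Lipschitz in its own variable and globally Lipschitz in the others. For $\sigma(h(a)b)$, this uses that $d\sigma/dx$ has compact support and that $d\log h/da$ is bounded. The Jacobian in $z$, which exists almost everywhere, is thus bounded and lower triangular, with diagonal entries in $[-\lambda,\lambda]$. Multiplying the $i$-th variable by $\varepsilon^i$ makes the off-diagonal entries $O(\varepsilon)$. For small $\varepsilon$, the gain is at most $L$.

For the last assertion, keep $\mu$ fixed, take $q=2$ and $\nu=\lambda/2$, and let $\lambda\to\infty$. ∎

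The corner of $\psi$ at $0$ is what lets the clock (11) start from every initial state. The obstruction of Proposition 3 disappears if we give up a hyperplane of initial states. By Proposition 2, the lower bound on the gain does not.

**Proposition 5.** *For every integer $j\ge1$, there is a system (3), with $f$ of class $C^j$ and $g$ linear, such that $z$ is bounded and $\hat\theta\to\theta$ exponentially for every epidemic in $\mathcal E$ and every $z(0)$ outside a fixed coordinate hyperplane.*

*Proof.* Replace (11) by $\dot\phi=r^2$, $\dot r=-kr^3/2$. Then $t\dot\phi\to1/k$ whenever $r(0)\neq0$.

Let $\varphi_\epsilon$ be a standard mollifier, and choose an integer $p$ with $2p\kappa>\nu$ on $\mathcal K$. Replace $\Psi(\mathcal J(w))$ by

$$
\epsilon^{j+1}\big((\Psi\circ\mathcal J)*\varphi_\epsilon\big)(w),\qquad\epsilon=y_1^{2p},
$$

extended by $0$ at $y_1=0$. Derivatives of order $i$ of the convolution with respect to $(w,\epsilon)$ are $O(\epsilon^{-i})$, so this map is $C^j$.

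The convolution changes $\Psi\circ\mathcal J$ by $O(\epsilon)=O(e^{-\nu t})$, and the prefactor cancels in $P_i/D$. The hypotheses of Lemma 5 therefore hold with the same $\zeta$ and a larger $\mu$, uniform on $\mathcal K$. Choose $\lambda$ in (8), and then $q$ and $k$, accordingly. ∎

## 7. Numerical illustration

Take the simplified model with the values $\alpha=0.07$, $\beta=0.4$, $\rho=0.1$ per day used in [5], and a very small initial infection in a susceptible population. The final size relation $\log S_\infty=-\mathcal R_0(1-S_\infty)$ gives $S_\infty\approx0.129$. Hence $\kappa\approx0.1185$ and $\Lambda\approx0.356$ per day.

On the same level curve of $G$ lies the point $\alpha'=0.035$, $\beta'\approx0.624$. Its reproduction number is about $4.6$, against $2.35$ for the first epidemic. By Proposition 1, it produces an epidemic whose outputs, after a time shift, differ from those of the first by $O(e^{-0.35t})$. The outputs themselves decay at rates of only $0.12$ and $0.1$.

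## 8. Conclusion

Exact estimation of the SIQR parameters from an arbitrary initialization is possible although the epidemic dies out. For the observers of Definition 1, it requires a gain of at least $\Lambda^*$, any larger gain suffices, and the vector field cannot have a Hölder derivative. The term $Q$ that the simplified model neglects lowers $\Lambda$ whenever $\rho<2\kappa$.

The observer of Section 6 is meant to show that the bound is sharp, and is not suited to noisy data. Indeed, Proposition 1 shows that every global observer can be led to a wrong limit by a measurement error whose relative size tends to zero.

We have not settled the borderline gain $L=\Lambda^*$, the case of vector fields that are only $C^1$, or whether the angle variable can be removed. The lower bound on the gain also uses that the initial state of the epidemic is unknown. For the smaller family with $Q(0)=0$ and $S(0)+I(0)=1$, Proposition 4 still applies, but the critical gain may be lower.

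## References

[1] V. Andrieu and L. Praly. On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.*, 45:432–456, 2006.

[2] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Trans. Automat. Control*, 62:3546–3550, 2017.

[3] L. Barreira and Ya. Pesin. *Lyapunov Exponents and Smooth Ergodic Theory*. American Mathematical Society, 2002.

[4] F. Hamelin, A. Iggidr, A. Rapaport, and G. Sallet. Identifiability and observability in epidemiological models: a survey. arXiv:2011.12202.

[5] F. Hamelin, A. Iggidr, A. Rapaport, G. Sallet, and M. O. Souza. Identifiability and observability of the SIR model with quarantine. arXiv:2103.04614, 2021.

[6] L. Markus. Asymptotically autonomous differential systems. In *Contributions to the Theory of Nonlinear Oscillations III*. Princeton University Press, 1956.

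[7] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[8] V. I. Oseledets. A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.*, 19:197–231, 1968.

[9] A. Rapaport and D. Dochain. A robust asymptotic observer for systems that converge to unobservable states. A batch reactor case study. *IEEE Trans. Automat. Control*, 65:2693–2699, 2020.

[10] A. Rapaport and D. Dochain. An asymptotic observer to reconstruct parameters of systems that are not asymptotically identifiable. Preprint hal-03848711, 2022.

[11] L. Wang, R. Ortega, A. Bobtsov, J. G. Romero, and B. Yi. Identifiability implies robust, globally exponentially convergent on-line parameter estimation. *Internat. J. Control*, 2024.

[12] X. Xia and M. Zeitz. On nonlinear continuous observers. *Internat. J. Control*, 66:943–954, 1997.

[13] V. A. Yakubovich. On the asymptotic behavior of the solutions of a system of differential equations. *Mat. Sbornik*, 28:217–240, 1951.
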